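# A SHORT ANALYSIS OF POTTS' LINEAR PROGRAMMING HEURISTIC FOR UNRELATED PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

A set of $n$ jobs is to be divided among $m$ unrelated machines so as to minimize the makespan. Potts showed that rounding a linear program by enumeration has worst-case ratio exactly $2$ for $m\ge3$ and exactly $(1+\sqrt5)/2$ for $m=2$, and that a second run lowers the latter to exactly $3/2$. We give a shorter proof of this result, including the running times. The argument for $m\ge3$ is essentially the known one. The simplification is in the two-machine bounds, both of which follow from one observation: the loss in rounding a split job is at most the geometric mean of its two pieces. The same observation gives an upper bound of $\sqrt2$ for a three-run, two-machine variant that Potts left unanalyzed.

## 1. Introduction

We are given $n$ jobs and $m\ge2$ machines, and job $j$ takes time $p_{ij}>0$ on machine $i$. A *schedule* gives each job to one machine. The *load* of a machine is the total time of its jobs, and the *makespan*, which is to be minimized, is the largest load. The machines are called *unrelated* in general, and *uniform* if $p_{ij}$ is the size of job $j$ divided by the speed of machine $i$. We write $C^*$ for the least makespan and $C^{\mathrm H}$ for the makespan obtained by a heuristic H. The *worst-case ratio* of H is the supremum of $C^{\mathrm H}/C^*$.

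Potts [6] introduced the heuristic LPE (linear programming and enumeration) and a two-machine modification LPE′, and determined their worst-case ratios. Other algorithms have since achieved more. Lenstra, Shmoys and Tardos [5] obtain the ratio $2$ in time polynomial in both $m$ and $n$, and Shchepin and Vakhania [8] reduce it to $2-1/m$. For fixed $m$, Jansen and Porkolab [4] give an approximation scheme that is linear in $n$, and Encz, Mastrolilli and Vercesi [2] obtain a scheme by branching on fractional jobs. These results do not determine the ratios of Potts' heuristics.

The shortest proof of the bound $2$ that we know is Potts' argument as presented by Shmoys and Lenstra [9]. It takes a few sentences, and we do not claim to simplify it further. Most of the analysis in [6] concerns two machines, and we know of no shorter earlier proof of that part. There, the golden ratio comes from maximizing the minimum of a linear and a rational function. The bound $3/2$ needs three cases, each with its own maximization, and a comparison of the processing time ratios of two jobs. We replace these steps by one product inequality, after which the golden ratio takes one line and $3/2$ takes a single argument by contradiction.

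Section 2 describes LPE and settles $m\ge3$. Section 3 proves the product inequality and deduces the two-machine results. Section 4 comments on the method. The heuristics and the tight examples are due to Potts, although we merge two of his examples into one family. We assume only standard facts about linear programming and median finding.

## 2. The heuristic for $m$ machines

For a matrix $x=(x_{ij})$, let $L_i(x)=\sum_j p_{ij}x_{ij}$ be the load of machine $i$. Consider the linear program

$$\text{minimize } C\quad\text{subject to}\quad L_i(x)\le C\ \ (\text{all } i),\qquad \sum_i x_{ij}=1\ \ (\text{all } j),\qquad x\ge0.$$

Every schedule gives a feasible solution, so an optimal $x$ satisfies

$$L_i(x)\le C^*\qquad(i=1,\dots,m).\tag{1}$$

Heuristic LPE finds an optimal basic solution, that is, an optimal vertex. It gives job $j$ to machine $i$ whenever $x_{ij}=1$. It then tries every placement of the remaining, *fractional*, jobs and keeps the best.

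For rational data, an optimal basic solution can be found in polynomial time. It has at most $m+n$ positive variables, this being the number of constraints other than non-negativity (see [7] for both facts). One positive variable is $C$. Every job accounts for at least one more, and every fractional job for at least two. Hence at most $m-1$ jobs are fractional, and LPE runs in time $m^{m-1}$ times a polynomial in the input size.

**Theorem 1** (Potts). *Every run of* LPE *satisfies $C^{\mathrm{LPE}}\le2C^*$. For each $m\ge3$, equality holds for some instance on uniform machines and some optimal basic solution.*

**Proof.** One of the placements tried puts the fractional jobs where an optimal schedule puts them. Each machine then carries part of its load under $x$ and part of its optimal load, which by (1) total at most $2C^*$.

For the example, let $q>1$ and $q\ge m-1$. Take machines of speeds $q,1,\dots,1$ and $m$ jobs of sizes $1,\dots,1,q$. Matching sizes to speeds gives makespan $1$. For every feasible $x$, the speed-weighted average of the loads is $1$. Thus $C^*=1$, and $x$ is optimal exactly when all loads equal $1$.

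Put the unit jobs on machine 1 and let the large job fill every machine to load $1$. This is the only optimal solution with the unit jobs on machine 1, so it is a one-point face of the feasible region, that is, a vertex. The large job is fractional, and comparing its placements gives

$$C^{\mathrm{LPE}}=\min\{q,\ 1+(m-1)/q\}.\tag{2}$$

For $m\ge3$ and $q=m-1$, this equals $2$. □

As in [6], the example relies on a choice among optimal solutions, but no rule for making that choice lowers the worst-case ratio. To see this, multiply the times of the unit jobs on machine 1 by $t\in(0,1)$. We still have $C^*=1$. The weighted average load is at least $T=(q+(m-1)t)/(q+m-1)$, with equality only if all unit jobs are on machine 1. They fit there within load $T$ because $T\ge t$, so filling every machine to load $T$ with the large job gives the unique optimum. Now $C^{\mathrm{LPE}}=\min\{q,\,1+(m-1)t/q\}$, which tends to (2) as $t\to1$.

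## 3. Analysis for two machines

Let $m=2$. Following [6], we solve the linear program by the rule of Gonzalez, Lawler and Sahni [3]. Order the jobs by non-decreasing *ratio* $p_{1j}/p_{2j}$, breaking ties by index. Start with all jobs on machine 2, and transfer them continuously to machine 1, in this order, until the loads are equal. The last job touched is the *dividing job* $k$, and no other job is fractional. Heuristic LPE takes the better of the two placements of $k$.

To see that the solution $x$ so obtained is optimal, let $\lambda=p_{1k}/p_{2k}$. Each job lies only where it contributes least to $L_1+\lambda L_2$. Since the loads of $x$ are equal, no solution makes both smaller.

No sorting is needed. Job $k$ is the first at which the running sum of $p_{1j}+p_{2j}$ reaches $\sum_jp_{2j}$. One median computation, which takes linear time [1], and one summation discard half of the candidates. Repeating this finds $k$ in $O(n+n/2+\cdots)=O(n)$ time.

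Call $s_i=p_{ik}x_{ik}$ the *piece* of $k$ on machine $i$. In the proofs of the upper bounds, we scale the data so that $C^*=1$.

**Lemma.** *If $C^*=1$ and $C^{\mathrm{LPE}}\ge1+e$ with $e>0$, then*

$$p_{ik}\ge s_i+e\quad(i=1,2)\qquad\text{and}\qquad s_1s_2\ge e^2.$$

**Proof.** By (1), both loads of $x$ are at most $1$. Placing $k$ on machine $i$ adds $p_{ik}-s_i$ to that load and nothing to the other, so $p_{ik}-s_i\ge e$. Multiplying these two inequalities,

$$e^2\le(p_{1k}x_{2k})(p_{2k}x_{1k})=s_1s_2.\qquad\square$$

The first inequality of the lemma restates equation (7) of [6]. Taking the product is the step that shortens the analysis.

**Theorem 2** (Potts). *On two machines, $C^{\mathrm{LPE}}\le\frac{1+\sqrt5}{2}\,C^*$, and equality holds for some instance on uniform machines.*

**Proof.** Let $C^{\mathrm{LPE}}=1+e$ with $e>0$. Job $k$ takes time at most $1$ on some machine, so by the lemma its piece there is at most $1-e$. Its other piece is at most $1$. Hence $e^2\le1-e$, which gives $e\le(\sqrt5-1)/2$.

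For equality, take $m=2$ and $q=(1+\sqrt5)/2$ in the example of Theorem 1. The transfer rule moves the unit job first and so produces the solution described there. Both terms in (2) equal $q$. □

Heuristic LPE′ starts by running LPE, and stops if no job is fractional. Otherwise it interchanges the machines, if necessary, so that $p_{1k}\le p_{2k}$. It raises $p_{2k}$ until $k$ has the strictly smallest ratio, runs LPE again, and returns the better of the two schedules. The total time is $O(n)$.

**Theorem 3** (Potts). *On two machines, $C^{\mathrm{LPE}'}\le\frac32C^*$, and equality holds for some instance.*

**Proof.** Fix an optimal schedule $\sigma$, and suppose that both runs give makespan greater than $3/2$. With $e>1/2$, the lemma says:

> (∗) The dividing job takes more than $1/2$ on either machine. One of its pieces exceeds $1/2$, and on the machine holding that piece the whole job takes more than $1$.

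The first run therefore gives $p_{1k}>1/2$ and, as $p_{2k}\ge p_{1k}$, also $p_{2k}>1$. So $\sigma$ puts $k$ on machine 1. Raising $p_{2k}$ thus leaves the optimum equal to $1$, and (∗) applies to the dividing job $k'$ of the second run.

We have $k'\ne k$, since otherwise the second run would try $k$ alone on machine 1 and, by (1), obtain makespan at most $1$. Hence $k$ lies wholly on machine 1 in the second linear programming solution, leaving less than $1/2$ there for $k'$. The piece of $k'$ that exceeds $1/2$ is therefore on machine 2, and $p_{2k'}>1$. So $\sigma$ puts both $k$ and $k'$ on machine 1, where each takes more than $1/2$. This is a contradiction.

For equality, take three jobs with $(p_{1j},p_{2j})=(1,2),(2,2),(1,1)$. Then $C^*=2$, attained with job 2 alone on machine 2. Both runs leave job 3 on machine 2. The first puts job 1 on machine 1 and divides job 2, while the second puts job 2 on machine 1 and divides job 1. All four placements have makespan $3$. □

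The final contradiction, that $k$ and $k'$ cannot both be long and share a machine, also settles one of the three cases in [6]. The product inequality makes the other two unnecessary. This completes the proof of Potts' results.

Potts also suggested a third run, but did not analyze it. In this run $p_{2k}$ is restored and $p_{1k}$ is raised until $k$ has the strictly largest ratio. Let LPE″ return the best of the three schedules, again in $O(n)$ time.

**Theorem 4.** *On two machines, $C^{\mathrm{LPE}''}\le\sqrt2\,C^*$.*

**Proof.** Let $C^{\mathrm{LPE}''}=1+e$ with $e>0$, and fix an optimal schedule $\sigma$. We shall use neither $p_{1k}\le p_{2k}$ nor the tie-breaking rule, so by symmetry we may assume that $\sigma$ puts $k$ on machine 1. As before, the lemma applies to the first run and to the run with $p_{2k}$ raised, and the latter has a dividing job $k'\ne k$. Let $s_1',s_2'$ be the pieces of $k'$.

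Suppose that $\sigma$ puts $k'$ on machine 1. Since $s_2\le1$, the lemma gives $p_{1k}\ge e^2+e$, and the same holds for $p_{1k'}$. Hence $2(e^2+e)\le1$, so $e\le(\sqrt3-1)/2<\sqrt2-1$.

Suppose instead that $\sigma$ puts $k'$ on machine 2, and let $r=p_{1k'}/p_{2k'}$. Once all jobs whose original ratio is at most that of $k$ have been transferred, machine 1 has at least the load of machine 2. Therefore $r\le p_{1k}/p_{2k}$ in the original data. The lemma gives $p_{2k}x_{1k}\ge e$, whence $s_1\ge re$. In the same way, $s_1'\ge re$ and $s_2'\ge e/r$. Consequently

$$1\ge p_{1k}+s_1'\ge e+2re\qquad\text{and}\qquad 1\ge p_{2k'}\ge e+e/r.$$

Subtracting $e$ and multiplying gives $(1-e)^2\ge2e^2$ with $e<1$, so $e\le\sqrt2-1$. □

## 4. Concluding remarks

The lemma uses only two properties of the fractional solution: both loads are at most $C^*$, and at most one job is split. The upper bound of Theorem 2 therefore holds for the better rounding of any solution with these properties, optimal or not.

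Theorem 4 shows that the third run proposed in [6] strictly improves the worst-case ratio. It is a statement about that particular heuristic, since the scheme of [4] reaches smaller ratios in linear time. We do not claim that $\sqrt2$ is the exact ratio of LPE″.
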